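# Nearly Tight Sample Bounds for Polyhedral Classifiers with a Euclidean Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample complexity of learning an intersection of $k$ halfspaces from points of the unit ball. Positive examples lie in the polyhedron, and negative examples lie at Euclidean distance at least $\gamma$ from it. We prove a dimension-free upper bound of order $k^2(\gamma^{-2}+\log k)$, with no assumption on the shape of the polyhedron, and a lower bound of order $k^{2-o(1)}/\gamma^2$. The dependence on the number of facets is therefore quadratic, although it is nearly linear when the margin is measured to individual hyperplanes. For polyhedra that contain a ball of radius $r\ge\gamma$, the answer is $k\min\{k,r^{-2}\}/\gamma^2$ up to lower-order factors. We also treat two-sided Euclidean margins for arbitrary Boolean functions of $k$ halfspaces.

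**Keywords:** statistical learning, intersections of halfspaces, margin, sample complexity

## 1 Introduction

Margin assumptions explain how a classifier can be learned from fewer examples than there are features. For one halfspace the theory is complete: a margin $\gamma$ replaces the dimension by $1/\gamma^2$.

For an intersection of $k$ halfspaces, the margin of a negative example has two meanings. The *facet margin* is the largest amount by which the example violates one normalized inequality. The *Euclidean margin* is its distance from the polyhedron. A large facet margin implies a large Euclidean margin. The converse fails near sharp corners, and the ratio of the two is governed by a condition number that can be arbitrarily large (Hoffman, 1952).

The facet margin is well understood. It replaces the dimension by $O(k\log k/\gamma^2)$ (Gottlieb et al., 2022; Attias and Kontorovich, 2024). The Euclidean margin is the weaker assumption, and it depends on the set alone, not on the inequalities chosen to describe it. It suits, for instance, the task of learning a feasible region from feasible points, which may well be vertices, and from points that are far from feasible.

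Gottlieb et al. (2022) compared the two notions. If the polyhedron contains a ball of radius $\gamma$ centered in the unit ball, then a Euclidean margin $\gamma$ gives a facet margin $\gamma^2/2$. This yields the bound $O(k\log k/\gamma^4)$ and leaves two questions open. Is the fourth power a real statistical cost? Does the Euclidean margin give any dimension-free guarantee for thin polyhedra? We answer yes to both.

**Contribution.** We prove the following.

a) The Euclidean margin alone replaces the dimension by $O(k^2(\gamma^{-2}+\log k))$, however thin or ill-conditioned the polyhedron is.

b) Every learner needs $k^{2-o(1)}/\gamma^2$ examples, so both exponents are exact. For polyhedra that contain a ball of radius $\gamma$ and have $k\ge\gamma^{-2}$ facets, every learner needs $k/\gamma^{4-o(1)}$ examples.

c) For Boolean functions of $k$ halfspaces with a Euclidean margin on both sides of the decision boundary, the worst-case order is $k^2/\gamma^2$, up to a factor $\log k$.

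**Paper structure.** Section 2 contains the upper bounds, the lower bounds and the two-sided case, in that order. Section 3 compares them with earlier results and credits the techniques used. Section 4 states what remains open.

## 2 Euclidean margin learning guarantees

Let $\mathbb B$ be the closed Euclidean unit ball of the space at hand. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $[n]=\{1,\dots,n\}$ and denote standard basis vectors by $e_i$. The letters $c,C$ denote positive absolute constants. Throughout, $0<\gamma\le 1/2$ and $0\le r\le 1/2$.

A *$k$-polyhedron* is an intersection of at most $k$ closed halfspaces in $\mathbb R^d$. For $r>0$ it is *$r$-thick* if it contains a ball of radius $r$ centered in $\mathbb B$. Every polyhedron counts as $0$-thick. An example $(x,y)\in\mathbb B\times\{\pm1\}$ has *Euclidean margin* $\gamma$ with respect to $P$ if
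$$y=+1\ \text{ and }\ x\in P,\qquad\text{or}\qquad y=-1\ \text{ and }\ \operatorname{dist}(x,P)\ge\gamma .$$

A subset of $\mathbb B$ is *shattered* if, for each of its labelings, all examples have Euclidean margin $\gamma$ with respect to some $r$-thick $k$-polyhedron. Let $V(k,\gamma,r)$ be the supremum of the sizes of shattered sets over all dimensions $d$. This is the VC dimension of a partial concept class (Alon et al., 2021). Put
$$m=\min\{k,r^{-2}\},\qquad\text{with } m=k \text{ for } r=0 .$$

**Theorem 1.** *For all $k\ge1$,*
$$V(k,\gamma,0)\le Ck^2\left(\frac1{\gamma^2}+\log k\right)\qquad\text{and}\qquad V(k,\gamma,r)\le \frac{C\,km\log(2k)}{\gamma^2}.$$

Theorem 3 will show that these bounds are nearly tight. A $k$-polyhedron is a cylinder over a polyhedron in $\mathbb R^k$, and we discretize the projection and the base separately. This takes two lemmas.

**Lemma 1.** *Let $x_1,\dots,x_S\in\mathbb B$, $\eta\in(0,1)$ and $T=\lceil4k/\eta^2\rceil$. There is a family of at most $\big(e\,5^k(1+S/T)\big)^T$ matrices with the following property. For every $k\times d$ matrix $U$ with $\|U\|_F^2\le k$, some member $\hat U$ satisfies $\|(U-\hat U)x_i\|\le\eta$ for all $i$.*

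*Proof.* Fix a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points, and start from $\hat U=0$. If $\|(U-\hat U)x_i\|>\eta$ for some $i$, then some net point $v$ has $\langle v,(U-\hat U)x_i\rangle\ge\eta/2$. Add $\frac\eta2vx_i^\top$ to $\hat U$. This decreases $\|U-\hat U\|_F^2$ by at least $\eta^2/2-\eta^2/4$, so the process stops within $T$ steps.

The result is determined by a multiset of at most $T$ pairs $(v,i)$. There are at most $\binom{5^kS+T}{T}\le\big(e\,5^k(1+S/T)\big)^T$ such multisets. ∎

Rounding the inequalities of a thin polyhedron can move it far. We therefore round them after a change of coordinates.

**Lemma 2.** *For $\eta\in(0,1)$ there is a family of at most $(12k^2/\eta)^{4k^2}$ subsets of $\mathbb R^k$ with the following property. For every $k$-polyhedron $P_0\subseteq\mathbb R^k$, some member $Q$ satisfies*
$$P_0\cap\mathbb B\subseteq Q+\eta\mathbb B,\qquad Q\subseteq P_0+\eta\mathbb B .$$

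*Proof.* Let $K=P_0\cap\mathbb B$. If $K$ is empty, take $Q=\emptyset$. Otherwise apply the ellipsoid theorem of John (1948) in the affine hull of $K$. It gives a point $z$ and a possibly singular $k\times k$ matrix $A$ with
$$z+A\mathbb B\subseteq K\subseteq z+kA\mathbb B .$$
Since $K\subseteq\mathbb B$, we have $\|z\|\le1$ and $\|A\|\le1$. The polyhedron $P'=\{\lambda:z+A\lambda\in P_0\}$ contains $\mathbb B$. Hence it can be written as $\{\lambda:\langle a_j,\lambda\rangle\le1,\ j\in[k]\}$ with $\|a_j\|\le1$, where $a_j=0$ for a vacuous inequality.

Put $\xi=\eta/(4k^2)$. Replace $z,A,a_j$ by nearest elements $\hat z,\hat A,\hat a_j$ of fixed $\xi$-nets of the corresponding unit balls. Call $\lambda$ *admissible* if $\|\lambda\|\le k$ and $\langle\hat a_j,\lambda\rangle\le1+k\xi$ for all $j$. Let
$$Q=\{\hat z+\hat A\lambda:\ \lambda\text{ admissible}\}.$$
Counting the empty set, there are at most $1+(3/\xi)^{2k^2+k}\le(3/\xi)^{4k^2}$ possible sets $Q$.

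For $\|\lambda\|\le k$, the points $z+A\lambda$ and $\hat z+\hat A\lambda$ are within $2k\xi$ of each other. Every point of $K$ equals $z+A\lambda$ for some $\lambda\in P'$ with $\|\lambda\|\le k$, and such a $\lambda$ is admissible. This gives the first inclusion.

Conversely, an admissible $\lambda$ has $\langle a_j,\lambda\rangle\le1+2k\xi$ for all $j$. Thus $\lambda'=\lambda/(1+2k\xi)$ lies in $P'$, and $\|\lambda-\lambda'\|\le2k^2\xi$. So $\hat z+\hat A\lambda$ is within $2k\xi+2k^2\xi\le\eta$ of the point $z+A\lambda'\in P_0$. ∎

*Proof of Theorem 1.* Let $x_1,\dots,x_S$ be shattered. Adding unused coordinates, we may assume $d\ge k$. Fix a labeling and a polyhedron $P$ that realizes it. Let $U$ have $k$ orthonormal rows whose span contains the normals of $P$. Then $P=U^{-1}(P_0)$ for a $k$-polyhedron $P_0\subseteq\mathbb R^k$, and $\operatorname{dist}(x,P)=\operatorname{dist}(Ux,P_0)$.

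Apply both lemmas with $\eta=\gamma/5$. The distance from $\hat Ux_i$ to $Q$ is at most $2\gamma/5$ for a positive example and at least $3\gamma/5$ for a negative one. The pair $(\hat U,Q)$ therefore determines the labeling, and
$$2^S\le\big(e\,5^k(1+S/T)\big)^T\,(60k^2/\gamma)^{4k^2},\qquad T=\lceil100k/\gamma^2\rceil .$$
Take logarithms and use $\log_2(1+u)\le1+u/2$. We get $S\le10kT+8k^2\log_2(60k^2/\gamma)$. This proves the first bound, and also the second when $m=k$.

Now let $m=r^{-2}$, and let $P$ contain the ball of radius $r$ around $o\in\mathbb B$. Here we follow Gottlieb et al. (2022). Write $P=\{f\le0\}$, where $f(x)=\max_j(\langle a_j,x\rangle-b_j)$ and $\|a_j\|=1$. Then $f(o)\le-r$.

If $x\in\mathbb B$ and $f(x)=\rho>0$, convexity shows that $(rx+\rho o)/(r+\rho)\in P$. Hence $\operatorname{dist}(x,P)\le2\rho/r$. So $f\le0$ on positive examples and $f\ge\gamma r/2$ on negative ones. All $b_j$ are at least $-1$, and lowering any $b_j>1$ to $1$ preserves these two properties.

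Theorem 3 of Attias and Kontorovich (2024) applies to maxima of $k$ affine functions on $\mathbb B$ with $\|a_j\|,|b_j|\le1$. It bounds their fat-shattering dimension at scale $\rho\in(0,1)$ by
$$Ck\log(2k)/\rho^2. \tag{1}$$
Taking $\rho=\gamma r/4$ completes the proof. ∎

We next express the bound in terms of learning. Consider distributions under which an example almost surely has Euclidean margin $\gamma$ with respect to one unknown $r$-thick $k$-polyhedron. Let $\mathrm{SC}(\varepsilon,\delta)$ be the least sample size that suffices, in every dimension and for all these distributions, to reach error at most $\varepsilon$ with probability at least $1-\delta$. The learner may output any classifier, and the customary measurability conventions apply.

**Theorem 2.** *For $0<\varepsilon,\delta\le1/100$,*
$$c\,\frac{V(k,\gamma,r)+\log(1/\delta)}{\varepsilon}\le\mathrm{SC}(\varepsilon,\delta)\le C\,\frac{V(k,\gamma,r)+\log(1/\delta)}{\varepsilon}.$$

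*Proof.* This is an instance of known results. Aden-Ali et al. (2023) prove the upper bound for every partial concept class of finite VC dimension. The lower bound is that of Ehrenfeucht et al. (1989), applied to the class of all labelings of a shattered set. It requires $V\ge2$, which Lemma 3 provides. ∎

It remains to bound $V$ from below. Two elementary constructions give the factors $\gamma^{-2}$ and $k^2$ separately.

**Lemma 3.** *We have $V(k,\gamma,r)\ge k\lfloor1/(2\gamma^2)\rfloor\ge k/(4\gamma^2)$ and $V(k,\gamma,0)\ge k^2/16$.*

*Proof.* Let $N=\lfloor1/(2\gamma^2)\rfloor$. Use coordinates $(p,w)\in\mathbb R^{k\times N}\times\mathbb R$ and the $kN$ points $(e_{j,i},0)$. For each $j\in[k]$ impose $\sum_ip_{j,i}\le\sqrt N\,w$, where the sum runs over the negative points of row $j$. Each normal has length at most $\sqrt{2N}$. Positive points satisfy all the inequalities, and negative points are at distance at least $1/\sqrt{2N}\ge\gamma$. The polyhedron contains the ball of radius $1/2$ around $(0,1)$.

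For the second bound we may assume $k\ge3$, since otherwise the first bound suffices. Let $\ell=\lfloor(k-1)/2\rfloor\ge k/4$, and consider the points $(e_i,e_j)\in\mathbb R^\ell\times\mathbb R^\ell$. Put $Y_{ij}=1$ for positive points and $Y_{ij}=0$ for negative ones. Impose the $2\ell+1$ inequalities
$$p_i\ge0\quad(i\in[\ell]),\qquad\sum_ip_i\le1,\qquad q_j\le\sum_iY_{ij}p_i\quad(j\in[\ell]).$$
Positive points satisfy them. If $Y_{ij}=0$, they imply $p_i+q_j\le1$, so $(e_i,e_j)$ is at distance at least $1/\sqrt2$. Scaling by $1/\sqrt2$ gives unit vectors and margin $1/2$. ∎

The main task is to obtain the product of the two factors. For this, $p$ must have far more than $k$ coordinates, and we can no longer afford the inequalities $p_i\ge0$. We replace them by inequalities that describe an error-correcting code. A point of the polyhedron will be able to alter one stored bit only by altering many code symbols, and that will require a long move.

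**Lemma 4.** *Let $\kappa\ge20$ be an integer and $\Delta=16\kappa$. There are $g_1,\dots,g_\Delta\in\mathbb F_2^{2\kappa}$ such that*

1. *every nonzero $\tau\in\mathbb F_2^{2\kappa}$ has $\langle g_v,\tau\rangle=1$ for at least $\Delta/4$ indices $v$;*
2. *the restrictions $g'_v$ of the $g_v$ to the first $\kappa$ coordinates are nonzero and distinct.*

*Proof.* Choose the vectors independently and uniformly. By Hoeffding's inequality, property 1 fails with probability at most $4^\kappa e^{-\Delta/8}=(4/e^2)^\kappa$. Property 2 fails with probability at most $\binom{\Delta+1}22^{-\kappa}$. For $\kappa\ge20$ the sum is less than one. ∎

Fix $t\ge1$ and put
$$n=\Delta^t,\qquad I_l=[\Delta]^l\times[2\kappa]^{t-l}\quad(0\le l\le t),\qquad J=I_0\setminus[\kappa]^t .$$
Then $|I_l|=n/8^{t-l}$ and $|J|\ge n/(2\cdot8^t)$. We encode an array $s\in\mathbb F_2^{I_0}$ one axis at a time. Set $s^{(0)}=s$, and for $\mu\in[\Delta]^{l-1}$, $v\in[\Delta]$, $\nu\in[2\kappa]^{t-l}$ set
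$$s^{(l)}(\mu,v,\nu)=\big\langle g_v,\ s^{(l-1)}(\mu,\cdot,\nu)\big\rangle .$$
Given arrays $s_1,\dots,s_N$, let $W_l$ be the real $I_l\times N$ matrix whose $i$-th column is the sign vector $(-1)^{s_i^{(l)}}$. The entries in $J$ will hold labels. The other entries serve to keep $\|W_t\|$ small.

**Lemma 5.** *Let $N\ge n$. Whatever values are prescribed for $s_1,\dots,s_N$ on $J$, their remaining entries can be chosen so that $\|W_t\|\le2\sqrt N$.*

*Proof.* Choose the remaining entries independently and uniformly. We have
$$s_i^{(t)}(v_1,\dots,v_t)=\langle g_{v_1}\otimes\dots\otimes g_{v_t},\,s_i\rangle .$$
The coefficient vector of the random entries is $g'_{v_1}\otimes\dots\otimes g'_{v_t}$. Over $\mathbb F_2$, a tensor product of nonzero vectors is the indicator of the product of their supports, so it determines its factors. By property 2, these coefficient vectors are distinct. The sum of two different entries of $s_i^{(t)}$ is therefore a uniform bit. It follows that the columns $\sigma_i$ of $W_t$ are independent and satisfy $\mathbb E\,\sigma_i\sigma_i^\top=\mathrm{Id}$.

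We use Theorem 1.4 of Marcus, Spielman and Srivastava (2015). It states that if independent finitely supported random vectors $z_i$ satisfy $\sum_i\mathbb E\,z_iz_i^\top=\mathrm{Id}$ and $\mathbb E\|z_i\|^2\le\alpha$, then $\|\sum_iz_iz_i^\top\|\le(1+\sqrt\alpha)^2$ with positive probability. Take $z_i=\sigma_i/\sqrt N$ and $\alpha=1$. ∎

**Lemma 6.** *Let $\kappa\ge20$, $t\ge1$ and $n=(16\kappa)^t$. If $k\ge4^\kappa n$, $r\le1/(10\sqrt n)$ and $\gamma\le4^{-(t+1)}$, then*
$$V(k,\gamma,r)\ge\frac{kn}{4^\kappa\,128^{t+1}\,\gamma^2}.$$

*Proof.* Put
$$N=\Big\lfloor\frac n{16^{t+1}\gamma^2}\Big\rfloor\ge n,\qquad L=\Big\lfloor\frac k{4^\kappa n}\Big\rfloor\ge1,\qquad\Lambda=2\sqrt{N/n}\ge2 .$$
Use coordinates $(p,q,w)\in\mathbb R^N\times\mathbb R^{[L]\times J}\times\mathbb R$ and the points
$$x_{i,\beta,j}=(e_i,\ e_{\beta,j},\ 0),\qquad i\in[N],\ \beta\in[L],\ j\in J .$$
At the end we scale everything by $1/2$.

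*The polyhedron.* Fix a labeling. Each block $\beta\in[L]$ has its own arrays and matrices, and we omit $\beta$ from their notation. For $j\in J$, let $s_i(j)=1$ if $x_{i,\beta,j}$ is positive and $s_i(j)=0$ otherwise. Complete the arrays by Lemma 5, and write $u_l=W_lp$.

For every $l\in[t]$, every $(\mu,h,\nu)\in I_{l-1}$ with $h$ in position $l$, and every $\tau\in\mathbb F_2^{2\kappa}$, impose
$$1-(-1)^{\tau_h}u_{l-1}(\mu,h,\nu)\ \le\ \frac4\Delta\sum_{v=1}^\Delta\Big(1-(-1)^{\langle g_v,\tau\rangle}u_l(\mu,v,\nu)\Big)+\Lambda w. \tag{2}$$
For every $j\in J$, impose
$$2q_{\beta,j}\ \le\ 1-u_0(j)+\Lambda w. \tag{3}$$
These inequalities are affine in $(p,q,w)$. A block has at most $4^\kappa n/7+n/8\le4^\kappa n$ of them. Together the $L$ blocks define a $k$-polyhedron $P$.

*Positive points lie in $P$.* Let $p=e_i$ and $w=0$, and consider any block. The left side of (2) and every summand on the right equal $0$ or $2$. If the left side equals $2$, then $\tau\ne s_i^{(l-1)}(\mu,\cdot,\nu)$. By property 1, at least $\Delta/4$ summands then equal $2$. So (2) always holds.

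Inequality (3) becomes $q_{\beta,j}\le s_i(j)$. It holds when $q_{\beta,j}=0$. For the one coordinate of $q$ that equals $1$, it holds exactly when the point is positive.

*Negative points are far from $P$.* Let $x=x_{i,\beta,j}$ be negative, with $j=(j_1,\dots,j_t)$, and let $z=(p,q,w)\in P$. Work in block $\beta$. For $\iota\in I_l$ put
$$D_l(\iota)=1-(-1)^{s_i^{(l)}(\iota)}u_l(\iota).$$
Let $\bar D_l$ be the average of $D_l(v_1,\dots,v_l,j_{l+1},\dots,j_t)$ over $v_1,\dots,v_l\in[\Delta]$.

Since $s_i(j)=0$, inequality (3) reads $2q_{\beta,j}\le\bar D_0+\Lambda w$. Next apply (2) with $h=j_l$, $\nu=(j_{l+1},\dots,j_t)$ and $\tau=s_i^{(l-1)}(\mu,\cdot,\nu)$, and average over $\mu$. This gives
$$\bar D_{l-1}\le4\bar D_l+\Lambda w,\qquad l=1,\dots,t .$$
At the last level the average runs over all of $I_t$. Since $\|W_te_i\|=\sqrt n$,
$$\bar D_t=\frac1n\big\langle W_te_i,\ W_t(e_i-p)\big\rangle\le\frac{\|W_t\|}{\sqrt n}\|p-e_i\|\le\Lambda\|p-e_i\| .$$
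Combine these inequalities. The total coefficient of $\Lambda w$ is $1+(4^t-1)/3\le4^t$, so
$$2q_{\beta,j}\le4^t\Lambda\big(\|p-e_i\|+|w|\big).$$
Add $2(1-q_{\beta,j})$ to both sides and use $2\le4^t\Lambda$:
$$2\le4^t\Lambda\big(\|p-e_i\|+|1-q_{\beta,j}|+|w|\big)\le\sqrt3\cdot4^t\Lambda\,\|z-x\| .$$
Hence $\operatorname{dist}(x,P)\ge1/(4^t\Lambda)\ge2\gamma$, where the last step uses the choice of $N$.

*Thickness.* Let $(p,q,w)$ be within $1/(5\sqrt n)$ of $(0,0,1)$. Every row of every $W_l$ has length $\sqrt N$, so every entry of every $u_l$ is at most $\Lambda/10$ in absolute value. Also $w\ge1/2$ and $2q_{\beta,j}\le1$. The left side of (2) is at most $1+\Lambda/10$, and its right side is at least $4-4\Lambda/10+\Lambda/2$. The right side of (3) is at least $1$. So this ball lies in $P$.

After scaling by $1/2$, the points lie in $\mathbb B$, the margin is at least $\gamma$, and the polyhedron is $r$-thick. The number of points is
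$$LN|J|\ge\frac k{2\cdot4^\kappa n}\cdot\frac n{2\cdot16^{t+1}\gamma^2}\cdot\frac n{2\cdot8^t}=\frac{kn}{4^\kappa\,128^{t+1}\,\gamma^2}.\qquad∎$$

**Theorem 3.** *For every $\theta\in(0,1/2]$ there is $c_\theta>0$ such that, for all $k\ge1$ and all $0<\gamma\le1/2$,*
$$V(k,\gamma,0)\ge c_\theta\,\frac{k^{2-\theta}}{\gamma^2}. \tag{4}$$
*Moreover, if $\gamma\le m^{-\theta}$, and in particular if $\gamma\le r$, then*
$$V(k,\gamma,r)\ge c_\theta\,\frac{k\,m^{1-\theta}}{\gamma^2}. \tag{5}$$

*Proof.* We begin with (5). The condition $\gamma\le r$ is sufficient because $r\le m^{-1/2}\le m^{-\theta}$. Fix $\kappa\ge20$ so that $\Delta=16\kappa$ satisfies $\Delta^\theta\ge128$. If $m<4^\kappa\Delta$, then $m$ is bounded in terms of $\theta$, and Lemma 3 suffices.

Otherwise let $t\ge1$ be the largest integer for which $n=\Delta^t$ satisfies $4^\kappa n\le m$. Then $k\ge4^\kappa n$ and $r\le m^{-1/2}\le1/(10\sqrt n)$. Also
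$$\gamma\le n^{-\theta}\le128^{-t}\le4^{-(t+1)} .$$
Lemma 6 now gives $V(k,\gamma,r)\ge kn^{1-\theta}/(128\cdot4^\kappa\gamma^2)$. Since $n>m/(4^\kappa\Delta)$, this proves (5).

For (4), take $r=0$. If $\gamma\le k^{-\theta/2}$, apply (5) with $\theta/2$. If $\gamma>k^{-\theta/2}$, Lemma 3 gives $V(k,\gamma,0)\ge k^2/16\ge k^{2-\theta}/(16\gamma^2)$. ∎

Theorems 1–3 answer both questions from the introduction. At constant accuracy and confidence, arbitrary $k$-polyhedra have sample complexity $k^{2+o(1)}/\gamma^2$, uniformly in $\gamma$. For $r=\gamma$ and $k\ge\gamma^{-2}$,
$$c_\theta\,\frac k{\gamma^{4-2\theta}}\ \le\ V(k,\gamma,\gamma)\ \le\ C\,\frac{k\log(2k)}{\gamma^4}. \tag{6}$$

These lower bounds use positive examples on the boundary of $P$. If each positive example is instead the center of a $\gamma$-ball inside $P$, then $f\le-\gamma$ on positive examples and $f>0$ on negative ones. In that case (1) gives a nearly linear bound. We now show that the quadratic dependence returns, even with a two-sided margin, for other combinations of halfspaces.

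Fix $\phi:\{0,1\}^k\to\{\pm1\}$, and consider the classifiers
$$F(x)=\phi\big(\mathbf 1[\langle a_1,x\rangle\le b_1],\dots,\mathbf 1[\langle a_k,x\rangle\le b_k]\big).$$
Following Arriaga and Vempala (2006), call an example $(x,y)$ *$\gamma$-robust* if $F=y$ on the open ball of radius $\gamma$ around $x$. Define $V_\phi(\gamma)$ as $V$ was defined, with robustness in place of the Euclidean margin. Let $M(\phi)\le2^k$ be the least number of subcubes that cover $\{0,1\}^k$ and on each of which $\phi$ is constant.

**Theorem 4.** *Every $\phi$ satisfies*
$$V_\phi(\gamma)\le\frac{Ck\log(2k)\log(2M(\phi))}{\gamma^2}.$$
*Conversely, for all integers $\kappa\ge20$ and $k\ge17\kappa$, some $\phi$ with $M(\phi)\le k\,2^{16\kappa}$ satisfies*
$$V_\phi(\gamma)\ge\frac{k\kappa}{544\,\gamma^2}\qquad\text{for all }\gamma\le1/12 .$$

*Proof.* Let $x_1,\dots,x_S$ be shattered, let $F_y$ realize the labeling $y$, and write $M=M(\phi)$. The set $\{F_y\ne y_i\}$ is a union of at most $M$ convex sets that avoid the open $\gamma$-ball around $x_i$. Each of them lies in a halfspace $\{z:\langle v,z-x_i\rangle\ge\gamma\}$ with $\|v\|=1$.

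Let $d'=\lceil8\ln(64M)/\gamma^2\rceil$, and let $R$ be a $d'\times d$ matrix with independent $\mathcal N(0,1/d')$ entries. For $v,x\in\mathbb B$, the standard random projection estimate (Arriaga and Vempala, 2006) is
$$\mathbb P\big\{|\langle Rv,Rx\rangle-\langle v,x\rangle|\ge\gamma\big\}\le4e^{-d'\gamma^2/8}.$$
A union bound gives $\mathbb P\{F_y(R^\top Rx_i)\ne y_i\}\le1/16$ for all $i$ and $y$. By averaging and Markov's inequality, there is a fixed $R$ such that at least half of the labelings $y$ differ from $(F_y(R^\top Rx_i))_{i\le S}$ in at most $S/8$ places.

The latter vector is determined by the traces of $k$ halfspaces of $\mathbb R^{d'}$ on the points $Rx_i$. A Hamming ball of radius $S/8$ has at most $2^{0.55S}$ elements. If $S\ge d'+1$, Sauer's lemma therefore gives
$$2^{S-1}\le2^{0.55S}\Big(\frac{eS}{d'+1}\Big)^{k(d'+1)} .$$
In all cases $S\le Ckd'\log(2k)$.

For the lower bound take $t=1$, so that $n=16\kappa$ and $|J|=\kappa$. Put $L=\lfloor k/(17\kappa)\rfloor$ and $N=\lfloor n/(128\gamma^2)\rfloor\ge n$. Use the points $x_{i,\beta,j}$ and the matrices $W_1$ constructed in the proof of Lemma 6, with these values of $L$ and $N$. Each block has $n$ code halfspaces $\{(W_1p)_v\le0\}$ and $\kappa$ selector halfspaces $\{q_{\beta,j}\ge1/2\}$.

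The function $\phi$ scans the selectors and outputs $-1$ if none is satisfied. At the first satisfied selector $(\beta,j)$, it reads the $n$ code bits of block $\beta$. It finds a nearest codeword $(\langle g_v,\tau\rangle)_v$ and outputs $+1$ exactly when $\tau_j=1$. This is a decision tree with at most $k\,2^n$ leaves, and it depends on neither the labeling nor $\gamma$.

At distance less than $2\gamma$ from $x_{i,\beta,j}$, only the selector $(\beta,j)$ is satisfied. The number of wrong code bits is at most
$$\|W_1(p-e_i)\|^2<16N\gamma^2\le n/8 .$$
By property 1, the nearest codeword is that of $s_i$, so the output is correct. Scaling by $1/2$ gives $LN\kappa\ge k\kappa/(544\gamma^2)$ shattered points in $\mathbb B$. ∎

With $\kappa=\lfloor k/17\rfloor$, the worst case over $\phi$ lies between $ck^2/\gamma^2$ and $Ck^2\log(2k)/\gamma^2$ for $k\ge340$ and $\gamma\le1/12$. A fixed decision tree with $k$ linear splits has $M\le k+1$. Its bound is $O(k\log^2(2k)/\gamma^2)$, even when examples lie on internal splitting hyperplanes.

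## 3 Related works and discussion

Without a margin, intersections of $k\ge2$ halfspaces in $\mathbb R^d$ have VC dimension $\Theta(dk\log k)$ for $d\ge4$ (Blumer et al., 1989; Csikós et al., 2019). Table 1 compares the dimension-free bounds.

| Assumption | Upper bound | Lower bound | Source |
|---|---|---|---|
| Facet margin | $k/\gamma^2$ | $k/\gamma^2$ | Gottlieb et al.; Attias and Kontorovich; lower bound standard |
| Euclidean margin, $r=\gamma$ | $k/\gamma^4$ | $k/\gamma^2$ | Gottlieb et al.; lower bound standard |
| Euclidean margin, $r\ge\gamma$ | $km/\gamma^2$ | $km^{1-o(1)}/\gamma^2$ | this paper |
| Euclidean margin, any polyhedron | $k^2/\gamma^2$ | $k^{2-o(1)}/\gamma^2$ | this paper |
| Two-sided margin, worst $\phi$ | $k^2/\gamma^2$ | $k^2/\gamma^2$ | this paper |

Table 1: Dimension-free bounds for classifiers built from $k$ halfspaces. Constants and factors $\log k$ are omitted.

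**Margin bounds for polyhedra.** The closest work is that of Gottlieb et al. (2022), who call the Euclidean neighborhood of the boundary its *envelope*. Our assumption is that the outer part of the envelope contains no examples. The case $m=r^{-2}$ of Theorem 1 is their argument combined with (1). We know of no earlier dimension-free bound for $r=0$, and of no earlier separation of the two margins in sample complexity.

A sharp corner shows that the passage from $\gamma$ to $\gamma^2$ is tight for a given polyhedron. That example leaves open whether another classifier could do better on the same data. Inequality (6) shows that, up to the stated factors, no learner avoids the loss.

**Random projections and algorithms.** Arriaga and Vempala (2006) and Klivans and Servedio (2008) use random projections to learn intersections of halfspaces with a margin. The upper bound in Theorem 4 uses the same method, with the union bound taken over directions that separate an example from the cells of the opposite label. Recent advances in running time are due to Patel and Vempala (2026) and Alman et al. (2026). Our results concern sample size, and we make no claim of computational efficiency.

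**Covering arguments.** Building a cover from perceptron-type updates, as in Lemma 1, follows Zhang (2002). Normalizing a linear system before rounding it, as in Lemma 2, is the device by which Rothvoß (2013) counts extended formulations.

**Codes and lower bounds.** Our encoding is a product code (Elias, 1954). Inequalities (2) form a linear programming relaxation of it. The estimate for negative points is closely related to the fractional distance of J. Feldman, Wainwright and Karger (2005).

Reading information from a well-separated family of vectors through a convex function appears in lower bounds of V. Feldman (2016) and of Magen and Shamir (2023). Here the number of inequalities is the resource being counted, so it must stay nearly linear in the length of the message.

The blocks in Lemmas 3 and 6 control disjoint parts of the sample, so that their capacities add under a maximum. Maximov and Reshetova (2015) use this device to show that multi-class margin complexity can grow linearly with the number of classes.

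## 4 Conclusion

A Euclidean margin suffices for dimension-free learning of every $k$-polyhedron. The sample complexity has exponent two in both $k$ and $1/\gamma$. An inscribed ball of radius $r\ge\gamma$ replaces one factor $k$ by $\min\{k,r^{-2}\}$.

We have determined exponents, not the exact order. At constant margin and $r=0$, our bounds differ by a factor $\log k$. At small margin they differ by a factor $k^{o(1)}$, which comes from the product code. We also leave open the dependence on $r$ when $0<r<\gamma$ and $\gamma$ is too large for (5) to apply.
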